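# Where context matters in a hierarchical language: the Random Hierarchy Model beyond the last token

Claude

*Autonomous unpublished manuscript*

## Abstract

Which tokens of a hierarchical language need a long context to be predicted? We answer this question for the Random Hierarchy Model, whose theory of next-token prediction has been built on the last token of the sentence. We compute the optimal loss at every position, to leading order in the logarithm of the vocabulary size and uniformly in the depth of the grammar. The loss is a devil's staircase in the digit-reversed position. For generic parameters and a large vocabulary, the context outside a block of $t=s^\ell$ tokens is useful at only $\ell+1$ of its positions: those whose base-$s$ digits spell a Sturmian word. Sparsity persists at all depths, with $t^{o(1)}$ useful positions. In the regime where its loss follows a power law, the last token is not Sturmian and does not represent the sentence. Its exponent varies with the density of the rules, whereas the position-averaged cost of a window of $t$ tokens is always of order $1/t$.

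## 1 Introduction

A language model is trained on all positions of a text, and these positions are not alike. Measurements on trained models indicate that distant context improves the prediction of a small minority of tokens and barely affects the others [8, 9]. Theories of scaling laws, however, summarise the value of context by one curve: the decay of the next-token conditional entropy with the context length [1, 5].

Cagnetta and Wyart [1] obtained such a curve for the Random Hierarchy Model (RHM) [2], a random grammar on a fixed $s$-ary tree with $v$ symbols per level and $m$ rules per symbol. They mask the last token and estimate that $s^\ell-1$ tokens of context leave a loss $\log(1/(1-f)+vf^\ell)$, where $f=m/v^{s-1}$. From this they derive a scaling law in the number of training data, with exponent $\log(1/f)/(2\log m)$. But the last token is special, since it closes a constituent at every level. Here we ask what happens everywhere else. The answer depends on the digits of the position and on the arithmetic of $\theta=\log m/\log v$.

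### 1.1 Our contributions

- We give a formula for the optimal loss at every position. Its average error is bounded by an absolute constant, for all depths, vocabularies and numbers of rules (Theorem 1).
- We identify the positions where distant context helps. For large $v$ and generic $\theta$ they are indexed by the Sturmian words of slope $\theta$, and the size of the benefit is the frequency of the word (Theorem 2).
- We show that sparsity survives when the depth grows at a fixed large vocabulary (Theorem 3).
- We prove that the position-averaged excess loss decays as $1/t$, and compute its integrated amplitude (Theorem 4). Under the learning hypothesis of [1], the scaling exponent of autoregressive training is then $\log s/(2\log m)$.

### 1.2 Additional related works

The last-token analysis was extended to convolutional networks [3] and to Zipf-distributed rules [4]. Cagnetta et al. [5] relate scaling laws in text to the exponent $\gamma$ governing the decay of the conditional entropy with the context length. Closest to our setting, Cagnetta and Acevedo [6] evaluate the position-dependent optimal loss of an RHM instance by belief propagation, and identify training plateaus with subtree entropies. Gaitonde et al. [7] analyse bounded-context generation for Ising and colouring processes on trees. To our knowledge, neither a formula for the loss at a general position nor the sparsity of the useful positions has been obtained before.

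Several of our tools come from elsewhere. Sturmian words, their frequencies and the associated staircase are classical [10–12]. Bounding entropies between a count and a two-copy average is standard for random tensor networks [13]. Exterior squares are used to prove the stability of filters [14]. Conditional entropies indexed by the digits of a position also occur in channel polarisation [15], and the sum of excess losses over windows is the excess entropy of [16].

## 2 Notation and setup

Logarithms are natural unless a base is shown. We write $[v]=\{1,\dots,v\}$, $\{x\}$ for the fractional part and $\|x\|$ for the distance to the nearest integer.

### 2.1 The Random Hierarchy Model

Fix integers $L\ge1$, $s,v\ge2$ and $2\le m\le v^{s-1}$. A *grammar* consists of independent, uniformly random injections $R_k:[v]\times[m]\to[v]^s$, for $k=1,\dots,L$. A pair $(a,j)$ is a *rule* of the symbol $a$, with right-hand side $R_k(a,j)$.

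The root, at level $L$, is uniform in $[v]$. Each level-$k$ node independently picks one of its $m$ rules uniformly and passes the right-hand side to its $s$ children. The leaves are the tokens $X_0,\dots,X_{s^L-1}$. By injectivity, the tokens below a node determine its whole subtree.

Entropies $H$ and mutual informations $I$ refer to a fixed grammar, and $\langle\cdot\rangle$ averages over grammars. We set

$$f=\frac{m}{v^{s-1}},\qquad \theta=\frac{\log m}{\log v}\in(0,s-1],\qquad \delta_n=\min_{1\le k\le n}\|k\theta\|.$$

### 2.2 Losses and gains

Write a position as $i=\sum_{k=1}^L d_ks^{k-1}$, with $0\le d_k<s$. Let $Z_0=X_i,Z_1,\dots,Z_L$ be the symbols on the path from the token to the root, and let $Y_k\in[v]^{d_k}$ list the left siblings of $Z_{k-1}$.

The $s^\ell$ tokens below $Z_\ell$ form a *level-$\ell$ block*. The place of $i$ in its block is given by the word $w=d_1\cdots d_\ell$. Let $C_\ell(i)$ be the tokens of the block that precede $i$. They determine $Y_{1:\ell}$ and, given $Y_{1:\ell}$, are independent of the path. Define

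$$\mathcal L^1_\ell(i)=H(X_i\mid C_\ell(i))=H(Z_0\mid Y_{1:\ell}),\qquad \mathcal L^0_\ell(i)=H(Z_0\mid Y_{1:\ell},Z_\ell).$$

Thus $\mathcal L^1_\ell$ is the optimal loss with the context restricted to the block, and $\mathcal L^1_L$ is the loss with the full past. At the last position, $\mathcal L^1_\ell$ is the loss studied in [1].

The rest of the sentence influences the block only through $Z_\ell$. Hence the *gain*

$$G_\ell(i)=\mathcal L^1_\ell(i)-\mathcal L^0_\ell(i)=I(Z_0;Z_\ell\mid Y_{1:\ell})$$

bounds the reduction in loss offered by any set of tokens outside the block, past or future.

**Sum rules.** The tokens of a block $\mathcal B$ are in bijection with $Z_\ell$ and the $(s^\ell-1)/(s-1)$ rule choices made in its subtree. By the chain rule, for every grammar,

$$\sum_{i\in\mathcal B}\mathcal L^1_\ell(i)=H(Z_\ell)+\frac{s^\ell-1}{s-1}\log m,\qquad \sum_{i\in\mathcal B}G_\ell(i)=H(Z_\ell). \tag{1}$$

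Appendix A shows that $\log v-1/(m-1)\le\langle H(Z_\ell)\rangle\le\log v$. Each block therefore has a total gain of about $\log v$. The question is how its positions share it.

## 3 The loss at every position

**A clipped walk.** The following count motivates the result. If $v^x$ symbols are candidates for $Z_k$, they have $v^{x+\theta}$ rules, and a fraction $v^{-d_k}$ of these agree with $Y_k$. The number of candidates for $Z_{k-1}$ must also lie between $1$ and $v$. We therefore define

$$\Phi_d(x)=\min\{1,\max\{0,x+\theta-d\}\},\qquad \Phi_w=\Phi_{d_1}\circ\cdots\circ\Phi_{d_\ell}.$$

**Solution by a rotation.** For $\omega\in[0,1)$, let $\sigma_k(\omega)=\lfloor\omega+k\theta\rfloor-\lfloor\omega+(k-1)\theta\rfloor$ and $\sigma(\omega)=\sigma_1(\omega)\cdots\sigma_\ell(\omega)$. Let $\prec$ be the lexicographic order and $|\cdot|$ the Lebesgue measure.

**Lemma 1.** *We have $\Phi_w(1)=|\{\omega:w\preceq\sigma(\omega)\}|$ and $\Phi_w(0)=|\{\omega:w\prec\sigma(\omega)\}|$. Consequently,*

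$$g(w):=\Phi_w(1)-\Phi_w(0)=|\{\omega:\sigma(\omega)=w\}|.$$

*Proof.* Put $\omega'=\{\omega+\theta\}$. For $x\in[0,1]$, the inequality $\Phi_d(x)\ge1-\omega$ is equivalent to $x\ge1-\omega'+d-\sigma_1(\omega)$. It always holds if $d<\sigma_1(\omega)$ and never holds if $d>\sigma_1(\omega)$. Otherwise it reads $x\ge1-\omega'$.

Since $\sigma_{k+1}(\omega)=\sigma_k(\omega')$, induction shows that $\Phi_w(x)\ge1-\omega$ exactly when $w\prec\sigma(\omega)$, or $w=\sigma(\omega)$ and $x\ge1-\{\omega+\ell\theta\}$. Integrate over $\omega$. ∎

We call $w$, and the corresponding position, *Sturmian* if $g(w)>0$. The word $\sigma(\omega)$ is constant on the arcs delimited by the points $\{-k\theta\}$, $0\le k\le\ell$, and differs between arcs. So there are at most $\ell+1$ Sturmian words of length $\ell$, and exactly $\ell+1$ if $\delta_\ell>0$. Their weights $g(w)$ sum to one. For irrational $\theta$ they are the factors of the Sturmian sequence of slope $\theta$ [10].

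Let $\tau=\tau(w)$ be the length of the shortest prefix of $w$ that is not Sturmian, with $\tau=\ell$ if there is none.

**Theorem 1.** *Let $1\le\ell\le L$, $x\in\{0,1\}$ and $\mathcal E=\mathcal L^x_\ell(i)-\Phi_w(x)\log v$.*

*(a) For all parameters and positions, $\langle e^{\mathcal E}\rangle\le\tau+1$ and $\langle e^{-\mathcal E}\rangle\le5\tau^2$. The average of $\langle|\mathcal E|\rangle$ over the positions of a block is less than $5$.*

*(b) If $\delta_\ell>0$, then $\log\langle e^{\pm\mathcal E}\rangle\le3\ell^2v^{-\delta_\ell}$.*

The proof is in Appendix B. By Markov's inequality, the formula holds for typical grammars as well as on average. At the last position it gives $\max\{0,\log(vf^\ell)\}$, the leading term of the estimate in [1].

**A devil's staircase.** Suppose $\theta<s-1$. Put $\psi(\omega)=\sum_{k\ge1}\sigma_k(\omega)s^{-k}$ and $F_\theta(u)=|\{\omega:\psi(\omega)\ge u\}|$. Lemma 1 gives

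$$\Phi_w(1)=F_\theta\Big(\sum_{k\le\ell}d_ks^{-k}\Big).$$

All positions and all context depths thus fall on one non-increasing curve, whose argument is the position with its digits reversed.

For irrational $\theta$ the map $\psi$ is injective, so $F_\theta$ is continuous. For every $\ell$, the range of $\psi$ is covered by $\ell+1$ intervals of length $s^{-\ell}$. Hence $F_\theta$ is locally constant outside a null set: it is a devil's staircase, of the kind studied in [12].

## 4 Long context matters at Sturmian positions

### 4.1 Fixed depth

**Theorem 2.** *In any level-$\ell$ block, the gains $\langle G_\ell(i)\rangle$ of all non-Sturmian positions sum to at most $(\ell+1)\log(10\ell^3)$. If $\delta_\ell>0$, they sum to at most $6\ell^2(\ell+1)v^{-\delta_\ell}$, and every position satisfies*

$$\big|\langle G_\ell(i)\rangle-g(w)\log v\big|\le6\ell^2v^{-\delta_\ell}.$$

*Proof.* The display follows from Theorem 1(b) and Jensen's inequality. Theorem 1(a) similarly gives $\langle G_\ell(i)\rangle\ge g(w)\log v-\log(10\ell^3)$. Sum either lower bound over the at most $\ell+1$ Sturmian positions, and subtract from (1). ∎

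Let $v\to\infty$ at fixed $\ell$, with $\theta$ tending to an irrational number. The gain then diverges at exactly $\ell+1$ positions, while the other positions together receive a vanishing amount. The weights $g(w)$ are lengths of arcs of a rotation, so by the three-distance theorem they take at most three positive values [11].

The table evaluates the formulas for $s=2$, $\ell=3$ and $\theta=3/5$, the ratio given by $v=32$, $m=8$ in [1]. Entries are in units of $\log v$.

| position | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| loss $\Phi_w(1)$ | 1 | 3/5 | 1 | 1/5 | 1 | 3/5 | 4/5 | 0 |
| gain $g(w)$ | 0 | 0 | 1/5 | 1/5 | 0 | 2/5 | 1/5 | 0 |

In general, the last token is Sturmian exactly when $vf^\ell>1$. The power law of [1] describes the opposite regime, $vf^\ell\ll1$.

### 4.2 Arbitrary depth

At fixed $v$, the bounds of Theorem 2 become empty as $\ell$ grows. To go further, we measure how far a word is from being Sturmian. Run the walk $x_\ell=1$, $x_{k-1}=\Phi_{d_k}(x_k)$, and let

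$$\zeta_k=x_k+\theta-d_k,\qquad \Omega(w)=\sum_{k=1}^{\ell}\operatorname{dist}(\zeta_k,[0,1]).$$

This is the total amount removed by clipping.

**Theorem 3.** *(a) For all parameters and positions, $\langle G_\ell(i)\rangle\le2^{\ell+1}v^{1-\Omega(w)/7}$.*

*(b) Suppose that $v^{\delta_n}\ge(2s^2)^{7n}$ for some integer $n\ge1$. For every $1\le\ell\le L$, with $t=s^\ell$, there is a set of at most*

$$(ns)^{7/\delta_n}\,t^{D_n}\ \text{ words},\qquad D_n=\frac{\log_s(en^2s^2)}{n},$$

*such that the gains $\langle G_\ell(i)\rangle$ of all other positions of a block sum to at most $2/t$.*

The proof is in Appendix C. If $\theta$ tends to an irrational number as $v\to\infty$, every $n$ is eventually admissible, with $\delta_n$ bounded away from zero. So for every $D>0$ there is a constant $C$ with the following property. For all large $v$, *simultaneously at all depths*, at most $Ct^D$ positions carry all but $2/t$ of the total gain. These positions do not depend on the realisation of the grammar.

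## 5 The scaling law of the position-averaged loss

**Loss steps.** Let $\bar{\mathcal L}_\ell$ be the average of $\mathcal L^1_\ell(i)$ over the sentence. Equation (1) gives

$$\langle\bar{\mathcal L}_\ell\rangle=\frac{\log m}{s-1}+s^{-\ell}\left(\frac{\log(1/f)}{s-1}-\varepsilon_\ell\right),\qquad 0\le\varepsilon_\ell\le\frac1{m-1}. \tag{2}$$

The steps decay as $s^{-\ell}$, in place of the last token's $f^\ell$. The hypothesis of [1] is that $P\propto m^{2\ell}$ examples give access to the level-$\ell$ block. Conditionally on it, (2) yields an excess autoregressive loss proportional to $P^{-\log s/(2\log m)}$ for large $m$. This exponent does not depend on $v$.

Equation (2) also shows that, for $\ell<L$ and large $v$ at fixed $\theta<s-1$, the actual past saves a positive fraction of $\log v$ per block on average. Theorems 2 and 3 confine this saving to the sparse positions.

**Sliding windows.** Let $\Delta(t)$ be the average over positions of

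$$H(X_i\mid X_{i-t},\dots,X_{i-1})-H(X_i\mid X_{<i}),$$

where windows are truncated at the start of the sentence.

**Theorem 4.** *(a) If $f<1$, there is $c=c(s,v,m)>0$ such that, for all $L$ and $1\le t\le s^{L-2}$,*

$$\frac ct\le\langle\Delta(t)\rangle\le\frac{s\log v}{t}.$$

*(b) For all parameters, $\big|\sum_{t\ge0}\langle\Delta(t)\rangle-\kappa(\theta)L\log v\big|\le5(s-1)L+\log v$, where*

$$\kappa(\theta)=\frac{(s+1)\,\theta\,(s-1-\theta)}{s(s-1)}-\frac{(s-1)^2}{s^2}\sum_{n\ge1}\frac{\{n\theta\}(1-\{n\theta\})}{s^n}.$$

*On $(0,s-1)$ the function $\kappa$ is positive and concave, with a corner at every rational.*

The proof is in Appendix D. Part (a) says that the RHM has entropy exponent $\gamma=1$. Tuning $f$ can give the last token an exponent $\log_s(1/f)$ close to the values $\gamma\approx0.3$ measured in text [5]. It cannot do so for the average over positions.

## 6 Conclusions

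In the RHM, the digits of a position decide whether it needs a long context. A distant symbol is forgotten when the context leaves a single candidate for a hidden variable, and also when it leaves all of them. Only digit sequences that track the rotation by $\theta$ avoid both outcomes. The model thus offers a solvable example of a language in which a few predictable positions carry the value of long context. It also makes a prediction that can be tested on trained networks: last-token and autoregressive losses should have different scaling exponents.

**Limitations.** Our theorems concern optimal predictors that know their position. The exponent in $P$ relies on the learning hypothesis of [1], which we do not prove, and we report no experiments. Equations (1) and (2) and Theorem 4(a) are informative at small sizes, but the position-resolved bounds need a large vocabulary. The constants of Theorem 3 in particular are far from practical values. We leave open the true number of useful positions at fixed $v$, the all-depth behaviour at rational $\theta$, and the case of trees with varying shape.

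## A Statistics of the rules

In Appendices A–C, $\mathbb E$ and unconditioned probabilities average over both grammar and sentence unless the grammar is fixed. We put

$$\lambda=\log v,\qquad S_k=\sum_{r\le k}(\theta-d_r),\qquad \rho_r=mv^{-d_r}=v^{S_r-S_{r-1}},$$

with $S_0=0$. Two distinct rules of the same level agree on $j$ prescribed coordinates of their right-hand sides with probability

$$\frac{v^{s-j}-1}{v^s-1}\le v^{-j}. \tag{3}$$

**Marginals.** Let $\chi_r$ be the probability that two independent sentences from the same grammar have the same $Z_r$. Then $\chi_L=1/v$. Distinguishing whether they use the same rule at level $r$ gives $\chi_{r-1}\le\chi_r/m+1/v$. Hence

$$\chi_r\le\frac{m}{(m-1)v}. \tag{4}$$

By Jensen's inequality, $\langle H(Z_r)\rangle\ge-\log\chi_r\ge\lambda-1/(m-1)$.

**Candidates.** Start at a level $j$ from the set $\mathcal N_j=[v]$ or $\mathcal N_j=\{Z_j\}$. Let $\mathcal N_{r-1}$ contain every $c$ such that some rule of a symbol in $\mathcal N_r$ has a right-hand side beginning with $(Y_r,c)$. Then $Z_r\in\mathcal N_r$ for all $r\le j$.

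Put $N_r=|\mathcal N_r|$. The pair $(\mathcal N_r,Z_r)$ is independent of $R_r$. Applying (3) to each rule other than the one actually used gives

$$\mathbb E[N_{r-1}-1\mid\text{rules and choices above level }r]\le\rho_rN_r. \tag{5}$$

## B Proof of Theorem 1

Put $\phi=\Phi_w(x)$. For $k<\ell$ let $T_k^+=S_k+1$ and $T_k^-=S_k$, and let $T^\pm_\ell=S_\ell+x$. The number $\phi$ is obtained by projecting $S_\ell+x$ successively onto the intervals $[S_k,S_k+1]$, for $k=\ell-1,\dots,0$. Distributing minima over maxima, and conversely, gives

$$\phi=\min_{0\le j\le\ell}\max\{T_j^+,S_0,\dots,S_{j-1}\}=\max_{0\le k\le\ell}\min\{T_k^-,1+S_0,\dots,1+S_{k-1}\}. \tag{6}$$

### B.1 Upper bound

Let $j$ attain the minimum in (6). Start the candidates from $[v]$, unless $j=\ell$ and $x=0$, in which case start from $\{Z_\ell\}$. For a fixed grammar, $\mathcal N_0$ contains $Z_0$ and is determined by the conditioning variables of $\mathcal L^x_\ell$. So $e^{\mathcal L^x_\ell}$ is at most the mean of $N_0$. Iterating (5),

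$$\langle e^{\mathcal L^x_\ell}\rangle\le v^{T_j^+}+\sum_{r<j}v^{S_r}\le(\ell+1)v^\phi. \tag{7}$$

### B.2 Lower bound

Fix $k\le\ell$. Let $\Xi=Z_k$, unless $k=\ell$ and $x=1$, in which case $\Xi$ is trivial. Conditioning and the Markov property give

$$\mathcal L^x_\ell\ge H(Z_0\mid Y_{1:k},\Xi)\ge H(Y_{1:k},Z_0\mid\Xi)-(d_1+\dots+d_k)\lambda.$$

Take two copies of the path below level $k$, conditionally independent given the grammar and $\Xi$. Let $a_r$ be the probability that they have the same $Y_{r+1:k}$. Let $b_r$ be the probability that they also have the same $Z_r$. Entropy is at least minus the logarithm of the collision probability, so

$$\langle e^{-\mathcal L^x_\ell}\rangle\le v^{-S_k}m^kb_0.$$

With probability $b_r/m$, the copies agree on $Y_{r+1:k}$ and use the same rule at level $r$. When they use different rules, (3) applies. Thus $\alpha_r=m^{k-r}a_r$ and $\beta_r=m^{k-r}b_r$ satisfy

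$$\alpha_{r-1}\le\beta_r+\rho_r\alpha_r,\qquad \beta_{r-1}\le\beta_r+\rho_r\alpha_r/v.$$

Initially $\alpha_k=1$ and, by (4), $\beta_k\le\frac m{m-1}v^{S_k-T_k^-}$.

Replace the two recursive inequalities by equalities, which can only increase the sequences. Then $\beta_r$ increases as $r$ decreases, and

$$\alpha_r=v^{S_k-S_r}+\sum_{j=r}^{k-1}v^{S_j-S_r}\beta_{j+1}.$$

Substituting into the second recursion,

$$\beta_{r-1}\le\Big(1+\sum_{j=r}^{k-1}v^{S_j-S_{r-1}-1}\Big)\beta_r+v^{S_k-S_{r-1}-1}.$$

Iterating, and writing $W_k=\sum_{0\le r<j<k}v^{S_j-S_r-1}$, we obtain

$$\langle e^{-\mathcal L^x_\ell}\rangle\le e^{W_k}\Big(\frac m{m-1}v^{-T_k^-}+\sum_{r<k}v^{-1-S_r}\Big). \tag{8}$$

It remains to choose $k$. Let $k^*$ attain the maximum in (6), and fix $\epsilon\ge0$. Let $n\ge1$ be the first index with $S_n-\min_{r<n}S_r>1-\epsilon$, or $n=\infty$ if there is none. Take $k=\min\{k^*,n\}$. Then

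$$W_k\le\binom\ell2v^{-\epsilon},\qquad 1+S_r\ge\phi\ \ (r<k),\qquad T_k^-\ge\phi-\epsilon. \tag{9}$$

The last inequality is immediate if $k=k^*$. Otherwise $T_k^-=S_n>1+\min_{r<n}S_r-\epsilon\ge\phi-\epsilon$.

With $v^\epsilon=\ell^2$, equations (8) and (9) give $\langle e^{-\mathcal E}\rangle\le e^{1/2}(2\ell^2+\ell)\le5\ell^2$.

### B.3 Uniformity in depth

If $\tau<\ell$, the map $\Phi_{d_1\cdots d_\tau}$ is constant, and its value is $\phi$. Also $\mathcal L^0_\tau\le\mathcal L^0_\ell\le\mathcal L^1_\ell\le\mathcal L^1_\tau$. Applying the bounds above at level $\tau$ proves the two inequalities in (a).

They imply $\langle|\mathcal E|\rangle\le\log(7\tau^2)$. For a uniform word, $\tau>k$ has probability at most $(k+1)s^{-k}$, so the mean of $\tau$ is at most $4$. By concavity, the average error is at most $\log112<5$.

### B.4 The non-resonant case

Let $\delta=\delta_\ell>0$. For $r\ne j$, the difference $S_j-S_r$ is at distance at least $\delta$ from every integer. The exponents in (7) are therefore $\delta$-separated, and $\langle e^{\mathcal E}\rangle\le1+\ell v^{-\delta}$.

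In (9), take $\epsilon=\delta$. The condition defining $n$ now forces $S_n-\min_{r<n}S_r>1$, so $T_k^-\ge\phi$. The exponents in (8) are again $\delta$-separated. Since $m\ge v^\delta$, we have $\log\frac m{m-1}\le2v^{-\delta}$. Hence

$$\log\langle e^{-\mathcal E}\rangle\le\Big(\binom\ell2+\ell+2\Big)v^{-\delta}\le3\ell^2v^{-\delta}.\qquad∎$$

## C Proof of Theorem 3

Split the clipping above level $r$ into

$$\Omega_r^-=\sum_{k=r+1}^{\ell}(-\zeta_k)_+,\qquad \Omega_r^+=\sum_{k=r+1}^{\ell}(\zeta_k-1)_+,$$

and write $\Omega^\pm=\Omega_0^\pm$. Summing the steps of the walk gives $x_0=1+S_\ell-\Omega^++\Omega^-$. Hence

$$S_\ell\ge\Omega^+-\Omega^--1. \tag{10}$$

### C.1 Forgetting with one candidate

Start the candidates from $\mathcal N_\ell=[v]$. Given the grammar and $Y_{1:\ell}$, the path is a Markov chain. If $N_r=1$ for some $r$, this chain passes through a known symbol, so $Z_0$ and $Z_\ell$ are conditionally independent.

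Let $E_r$ be the event that $N_j\ge2$ for all $r\le j\le\ell$. Put $p_r=\mathbb P(E_r)$ and $n_r=\mathbb E[(N_r-1)\mathbf 1_{E_r}]$. Then $\langle G_\ell\rangle\le\lambda p_0$. On $E_r$ we have $N_r\le2(N_r-1)$, so (5) gives

$$n_{r-1}\le\min\{2\rho_rn_r,\ vp_r\},\qquad p_{r-1}\le\min\{p_r,\ n_{r-1}\}.$$

We claim that $p_r\le2^{\ell-r}v^{-\Omega^-_r}$ and $n_r\le2^{\ell-r}v^{x_r-\Omega_r^-}$. Both hold at $r=\ell$. In the downward induction, bound $n_{r-1}$ by $vp_r$ if $\zeta_r>1$, and by $2\rho_rn_r$ otherwise. Bound $p_{r-1}$ by $n_{r-1}$ if $\zeta_r<0$, and by $p_r$ otherwise. This proves the claim, and so

$$\langle G_\ell\rangle\le\lambda\,2^\ell v^{-\Omega^-}. \tag{11}$$

### C.2 Forgetting with many candidates

**Reduction to minors.** Fix the grammar and a value $y$ of $Y_{1:\ell}$. Let $M_r(a,c)$ count the level-$r$ rules of $a$ whose right-hand side begins with $(y_r,c)$. Put $M=M_\ell\cdots M_1$, and let $p$ be the law of $Z_\ell$. The event $\{Z_\ell=a,\,Y_{1:\ell}=y,\,Z_0=c\}$ has probability $m^{-\ell}p(a)M(a,c)$.

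Let $q_y$ be the probability of $y$, assumed positive. Let $Q$ be the conditional law of $(Z_\ell,Z_0)$, with first marginal $Q_1$ and mutual information $I_y$. Let $\Pi$ be the product of its marginals, and $V=\sum(Q-\Pi)_+$.

For $u\ge1$ we have $u\log u\le(u-1)(1+\log u)\le2(u-1)\sqrt u$. Also $Q(a,c)/\Pi(a,c)\le1/Q_1(a)$. By Cauchy–Schwarz and $(Q-\Pi)_+\le Q$,

$$I_y\le2\sum_{a,c}\frac{(Q-\Pi)_+(a,c)}{\sqrt{Q_1(a)}}\le2\sqrt{vV}.$$

Next,

$$Q(a,c)-\Pi(a,c)=\sum_{b,c'}\big[Q(a,c)Q(b,c')-Q(a,c')Q(b,c)\big].$$

Set $\xi^{ab}(c,c')=M(a,c)M(b,c')-M(a,c')M(b,c)$. The entrywise $1$-norm of this matrix is at most $v$ times its Frobenius norm, so

$$2q_y^2V\le m^{-2\ell}\,v\sum_{a,b}p(a)p(b)\|\xi^{ab}\|_F.$$

Now $G_\ell=\sum_yq_yI_y$, there are $m^\ell v^{-S_\ell}$ possible $y$, and $p$ is independent of $M$. Jensen's inequality gives

$$\langle G_\ell\rangle\le\sqrt2\,v^{1-S_\ell}\max_{y,a,b}\big\langle\|\xi^{ab}\|_F^2\big\rangle^{1/4}. \tag{12}$$

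**Second moment of the minors.** Fix $y$ and $a\ne b$. Let $\xi_\ell$ have entry $1$ at $(a,b)$, entry $-1$ at $(b,a)$ and zeros elsewhere. Put $\xi_{r-1}=M_r^{\mathsf T}\xi_rM_r$. These matrices are antisymmetric, $\xi_0=\xi^{ab}$, and $\xi_r$ is independent of $R_r$. Define

$$A_r=\Big\langle\sum_c\Big(\sum_{c'}\xi_r(c,c')\Big)^2\Big\rangle,\qquad B_r=\big\langle\|\xi_r\|_F^2\big\rangle.$$

For rules $e,e'$, let $\tilde\xi(e,e')$ be the entry of $\xi_r$ at their two parent symbols. For disjoint sets $\mathcal G,\mathcal H\subset[v]^s$ of densities $\mu,\nu$, consider

$$J=\sum_{e,e'}\tilde\xi(e,e')\,\mathbf 1\{R_r(e)\in\mathcal G,\ R_r(e')\in\mathcal H\}.$$

Expand $J^2$ over pairs $(e_1,e_2)$ and $(e_3,e_4)$. Since the sets are disjoint, the only possible coincidences are $e_1=e_3$ and $e_2=e_4$. There are three cases.

- With no coincidence, the probability does not depend on the four rules, and the terms cancel by antisymmetry.
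- With both coincidences, the coefficients have mean sum $m^2B_r$. The probability is at most $\frac43\mu\nu$, because $v^s\ge4$.
- With one specified coincidence, the coefficients have mean sum $m^3A_r-m^2B_r\le m^3A_r$. The probability is at most $\frac83\mu\nu^2$ or $\frac83\mu^2\nu$, according to which coincidence occurs.

Therefore

$$\langle J^2\rangle\le3\mu\nu\big(m^2B_r+(\mu+\nu)m^3A_r\big).$$

An off-diagonal entry of $\xi_{r-1}$ is such a $J$, with $\mu=\nu=v^{-d_r-1}$. A row sum is such a $J$, with $\mu=v^{-d_r-1}$ and $\mu+\nu=v^{-d_r}$. Summing over entries and over rows,

$$B_{r-1}\le3\rho_r^2(B_r+2\rho_rA_r/v),\qquad A_{r-1}\le3\rho_r^2(B_r+\rho_rA_r).$$

Let $K_r=2\cdot9^{\ell-r}v^{2(S_\ell-S_r)+\Omega_r^+}$. Then $B_r\le K_r$ and $A_r\le K_rv^{x_r}$ by downward induction from $A_\ell=B_\ell=2$. The induction step uses $\rho_rv^{x_r}=v^{\zeta_r}$ and $(\zeta_r)_+=x_{r-1}+(\zeta_r-1)_+$.

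Inserting $B_0\le K_0$ and (10) into (12),

$$\langle G_\ell\rangle\le2^{\ell+1}v^{3/2+\Omega^-/2-\Omega^+/4}. \tag{13}$$

Multiply (11) to the power $3/7$ by (13) to the power $4/7$. Since $\lambda\le(3/e)v^{1/3}$, this proves (a).

### C.3 Counting the useful positions

Keep the words with $\Omega(w)<7+7\ell\log(2s^2)/\lambda$. By (a), each other word has mean gain at most $2s^{-2\ell}$, so these gains sum to at most $2/t$. By the assumption on $v$, each kept word has $\Omega(w)<7+\ell\delta_n/n$.

Call step $k$ a *stop* if $\zeta_k\notin(0,1)$. At any other step, $d_k=\lfloor x_k+\theta\rfloor$ is forced. A word is thus determined by the locations of its stops and its digits there.

At the start and after each stop, the walk is at $0$ or $1$. If the next stop comes $j\le n$ steps later, then $\zeta_k\equiv j\theta\pmod1$, and this stop adds at least $\delta_n$ to $\Omega$. There are at most $\ell/n$ other stops. A kept word therefore has at most $K=2\ell/n+7/\delta_n$ stops. The number of such words is at most

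$$\sum_{j\le K}\binom\ell js^j\le(ns)^K\Big(1+\frac1n\Big)^\ell\le(ns)^{7/\delta_n}(en^2s^2)^{\ell/n}.\qquad∎$$

## D Proof of Theorem 4

### D.1 The inverse law

**Upper bound.** Take the largest $\ell$ with $s^\ell\le t+1$. The window contains $C_\ell(i)$, so its excess loss is at most $G_\ell(i)$. By (1), $\Delta(t)\le s^{-\ell}\lambda\le s\lambda/t$.

**Lower bound.** Take $\ell=\lceil\log_st\rceil$ and consider the $s^{L-\ell-2}$ level-$\ell$ blocks with $d_{\ell+1}=d_{\ell+2}=s-1$. In such a block, each window is contained in $C_{\ell+1}(i)$. The total excess loss of the block is therefore at least

$$\sum_i\big(\mathcal L^1_{\ell+1}(i)-\mathcal L^1_{\ell+2}(i)\big)=I(Z_\ell;Y_{\ell+2}\mid Y_{\ell+1}).$$

It suffices to bound the mean of this quantity below by a positive function of $s,v,m$.

Given the rules above level $\ell+2$, choose a value $z$ of $Z_{\ell+2}$ with probability at least $1/v$. Fix $y\ne y'$ in $[v]^{s-1}$ and $a\ne a'$ in $[v]$. Since $m\ge2$ and $f<1$, the following event has a positive probability depending only on $s,v,m$:

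- at level $\ell+2$, the symbol $z$ produces $(y,a')$ and $(y',a)$, and no symbol produces $(y,a)$;
- at level $\ell+1$, the symbol $a$ produces $(y,a)$ and the symbol $a'$ produces $(y,a')$.

For such a grammar, the events $\{Y_{\ell+2}=Y_{\ell+1}=y\}$ and $\{Y_{\ell+1}=y,\,Z_\ell=a\}$ each have probability at least $\eta=1/(vm^2)$. They are disjoint by unambiguity. Hence

$$I(Z_\ell;Y_{\ell+2}\mid Y_{\ell+1})\ge-\eta\log(1-\eta)\ge\eta^2.$$

Since $s^{-\ell-2}\ge1/(s^3t)$, this proves (a).

### D.2 The amplitude

Let $N=s^L$, and let $\mathbb E_d$ average over independent uniform digits. By the chain rule,

$$N\sum_{t\ge0}\Delta(t)=\sum_{j=0}^NI(X_{<j};X_{\ge j}).$$

The ensemble is invariant under reflection, so $\langle H(X_{\ge j})\rangle=\langle H(X_{<N-j})\rangle$. Expanding each prefix entropy into losses gives

$$N\sum_{t\ge0}\langle\Delta(t)\rangle=\sum_i(N-1-2i)\,\langle\mathcal L^1_L(i)\rangle.$$

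Write $N-1-2i=\sum_k(s-1-2d_k)s^{k-1}$. The losses $\mathcal L^1_L$ in a level-$(k-1)$ block sum to $H(Z_{k-1}\mid Y_{k:L})$ plus a constant. The constant drops out because $s-1-2d_k$ has mean zero. Thus

$$\sum_{t\ge0}\langle\Delta(t)\rangle=\sum_{k=1}^L\mathbb E_d\big[(s-1-2d_k)\langle H(Z_{k-1}\mid Y_{k:L})\rangle\big].$$

The $k$-th entropy is a full-context loss in an RHM of depth $n=L-k+1$. By Theorem 1(a), the $k$-th term is within $5(s-1)$ of $\lambda\kappa_n$, where

$$\kappa_n=\mathbb E_d\big[(s-1-2d_1)\Phi_{d_1\cdots d_n}(1)\big].$$

For an infinite word, put $\Phi_\infty=|\{\omega:d_1d_2\cdots\preceq\sigma_1(\omega)\sigma_2(\omega)\cdots\}|$, and define $\kappa=\mathbb E_d[(s-1-2d_1)\Phi_\infty]$. By Lemma 1, $\Phi_\infty$ lies between $\Phi_{d_1\cdots d_n}(0)$ and $\Phi_{d_1\cdots d_n}(1)$. These differ on average by $s^{-n}$. Hence $\sum_n|\kappa_n-\kappa|\le1$, which gives the stated error bound.

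To evaluate $\kappa$, average over the digits at fixed $\omega$:

$$\kappa=\int_0^1\Big[\frac{\sigma_1(s-\sigma_1)}s+(s-1-2\sigma_1)\sum_{k\ge2}\sigma_ks^{-k}\Big]d\omega.$$

For uniform $\omega$, the sequence $(\sigma_k)$ is stationary with mean $\theta$. Denoting its covariances by $\Gamma_n$,

$$\kappa=\frac{(s+1)\theta(s-1-\theta)}{s(s-1)}-\frac1s\Big(\Gamma_0+2\sum_{n\ge1}s^{-n}\Gamma_n\Big).$$

The partial sum $\sigma_1+\dots+\sigma_n=\lfloor\omega+n\theta\rfloor$ has variance $V_n=\{n\theta\}(1-\{n\theta\})$. Thus $\Gamma_0=V_1$ and $2\Gamma_n=V_{n+1}-2V_n+V_{n-1}$. The bracket equals $s^{-1}(s-1)^2\sum_{n\ge1}s^{-n}V_n$, which proves the formula.

Finally, the distributional second derivative of $V_n$ in $\theta$ is $-2n^2$ plus a mass $2n$ at each multiple of $1/n$. Since $\sum_nn^2s^{-n}=s(s+1)/(s-1)^3$, the constant terms cancel in $\kappa''$. What remains is a negative measure with an atom at every rational. As $\kappa(0)=\kappa(s-1)=0$, the function $\kappa$ is positive in between. ∎
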